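\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title[Removable Singularities of Skew-Symmetric Coefficients]
{Sharp Dimension Thresholds for Removable Singularities of Skew-Symmetric Coefficients in a Linear Elliptic Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Dirichlet problem for $-\dv(A\nabla y)=f$ in a bounded domain of $\R^N$, when the skew-symmetric part of $A$ belongs to $L^p$, $2\le p<\infty$, and is bounded outside every neighbourhood of a compact set $K$. The set is removable if no such matrix produces non-uniqueness in $H^1_0$. We determine, endpoints included, what the Hausdorff and packing dimensions of $K$ say about its removability. In the plane, and for $p=2N/(N-2)$, the Hausdorff dimension is taken in the logarithmic scale. In general there are two thresholds, and capacity accounts only for the lower one. For $N=3$ and $p>6$, the smallest Hausdorff dimension of a non-removable set is $(p-6)/(p-2)$, while the largest dimension of a removable set is three times this number. In the plane the corresponding logarithmic dimensions are $1$ and $(p+2)/2$. Under uniform extension and trace bounds, removability of a null set is also equivalent to the convergence of optimal values, for all data, in a perforation scheme with fictitious boundary controls.
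\end{abstract}

\maketitle

The subject of this paper is the boundary value problem
\begin{equation}\label{state}
-\dv\big(A^{sym}\nabla y+A^{skew}\nabla y\big)=f\quad\text{in }\Omega,\qquad y\in H^1_0(\Omega),
\end{equation}
where $A^{sym}$ is symmetric, bounded and uniformly elliptic, and $A^{skew}$ is skew-symmetric and unbounded. Zhikov \cite{Zh} showed, by an example in $\R^3$ with one singular point, that \eqref{state} can have non-variational solutions. These are weak solutions which are not limits of solutions to problems with bounded coefficients. Horsin and Kogut \cite{HK} found that they can be optimal in the optimal control problem (OCP)
\begin{equation}\label{ocp}
\text{minimize }\ I(A,y)=\|y-y_d\|^2_{L^2(\Omega)}+\int_\Omega\nabla y\cdot A^{sym}\nabla y\,dx
\end{equation}
subject to \eqref{state} and $A\in\mathfrak A_{ad}$.

To reach such solutions, Horsin, Kogut and Wilk \cite{HKW} cut small holes around the singular set of the coefficients and put penalized controls on their boundaries. They close with computations, including a planar one with a single singular point, and leave open whether non-variational solutions are being observed. This raises a geometric question: \emph{which compact sets can be unremovable singularities of $A^{skew}$?}

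The uniqueness criteria in \cite{Zh,Su} are stated in terms of the integrability of $A^{skew}$ or of its divergence, and so are the counterexamples of Cie\'slak and O\.za\'nski \cite{CO} for $N\ge4$. As for the singular set, the classical cut-off argument shows that a set of zero $W^{1,q}$-capacity is removable for $A^{skew}\in L^p$, where $q=2p/(p-2)$. The fractal pairs of Balci, Diening and Surnachev \cite{BDS}, built on flat self-similar Cantor sets for the study of the Lavrentiev gap, suggest that this is the right condition for $N\ge3$.

We show that it is not the right condition for general sets. If $N=3$ and $p>6$, then
\[
\dim_H K<\frac{p-6}{p-2}\ \Longrightarrow\ K\text{ is removable}\ \Longrightarrow\ \dim_H K\le 3\,\frac{p-6}{p-2},
\]
and neither implication can be improved, even at its endpoint. In the plane the same holds for the logarithmic Hausdorff dimension, with the thresholds $1$ and $(p+2)/2$. So for the $L^2$-coefficients of \cite{HKW} the planar thresholds are $1$ and $2$. In particular, a point in the plane never carries a non-variational solution, while every compact set of positive Hausdorff dimension carries one for a suitable matrix. Theorem~\ref{main} gives the result in all dimensions, and shows that the packing dimension of $K$ determines the upper threshold.

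Section~\ref{S3} produces removable sets of positive capacity. We use different cut-off functions for the small and the large oscillations of a solution, together with the Sobolev inequality on selected spheres, a device known from the div-curl lemma of Briane and Casado-D\'{\i}az \cite{BC}. In Section~\ref{S4} we construct non-variational solutions from a function and a vector field which are concentrated along a network of thin wires. The idea of a pair with $|F|\,|\nabla u|=0$ and a nontrivial product on a Cantor set is that of \cite{BDS}; see also M\"uller \cite{Mu} for singular Jacobians. The new points are the choice of the thickness of the wires, which gives the sharp exponent, and the passage to arbitrary compact sets. The latter is carried out in Section~\ref{S5} by means of the ultrametric skeletons of Mendel and Naor \cite{MN}. In Section~\ref{S6} we return to the OCP \eqref{ocp}.

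\section{Notation and Preliminaries}\label{S1}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded Lipschitz domain, $K\subset\Omega$ is compact, $\Ball(x,t)$ is an open ball, and $|E|$ is the Lebesgue measure of $E$. We fix $2\le p<\infty$ and define conjugate exponents $r\in[1,2)$ and $q\in(2,\infty]$ by
\[
\frac1r=\frac12+\frac1p,\qquad \frac1q=\frac12-\frac1p .
\]
We write $T_a(s)=\max\{-a,\min\{s,a\}\}$, and $\nabla^\perp=(-\partial_2,\partial_1)$ in the plane.

\begin{definition}[\cite{Zh,HK}]
Let $B\in L^2(\Omega)$ be a skew-symmetric matrix. The set $D(B)$ consists of those $y\in H^1_0(\Omega)$ for which the functional
\[
[y,\varphi]_B=\int_\Omega B\nabla y\cdot\nabla\varphi\,dx,\qquad\varphi\in C_0^\infty(\Omega),
\]
extends continuously to $H^1_0(\Omega)$. The extension is denoted by the same symbol.
\end{definition}

Weak solutions of \eqref{state} are defined with test functions in $C_0^\infty(\Omega)$. If $f\in H^{-1}(\Omega)$ and $B=A^{skew}$, each weak solution lies in $D(B)$ and satisfies
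\begin{equation}\label{energy}
\int_\Omega\nabla y\cdot A^{sym}\nabla y\,dx+[y,y]_B=\langle f,y\rangle .
\end{equation}
Truncation of the entries of $B$ and a weak limit passage always give a weak solution with $[y,y]_B\ge0$ \cite{Zh}.

Most of our results concern the range
\begin{equation}\label{range}
N=2,\ p\ge2,\qquad\text{or}\qquad N\ge3,\ p\ge\frac{2N}{N-2}\ \ (\text{that is, }q\le N).
\end{equation}
In this range we put $\kappa=\min\{q,N\}$, $d_0=N-\kappa$, and, for small $t>0$,
\begin{equation}\label{gauge}
h(t)=\begin{cases}t^{d_0},&d_0>0,\\ (\log\frac1t)^{1-N},&d_0=0,\end{cases}
\qquad
\Theta=\begin{cases}2-r=\frac4{p+2},&N=2,\\[1mm] 1+\frac q2(N-3),&N\ge3.\end{cases}
\end{equation}
Then $\Theta>d_0$, and $\Theta<N$ if and only if $p>N-1$. Moreover,
\begin{equation}\label{theta}
2\Theta=(N-1)(N-2)-d_0(N-3)\qquad\text{for }N\ge3.
\end{equation}
Let $\mathcal H^\phi$ be the Hausdorff measure with gauge $\phi$. We measure the size of $K$ by
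\[
\delta(K)=\inf\{s>0:\ \mathcal H^{h^s}(K)=0\}\in[0,\infty].
\]
Thus $\delta(K)=\dim_HK/d_0$ if $d_0>0$, and $\delta(K)$ is the logarithmic Hausdorff dimension if $d_0=0$. The packing dimension $\dim_PK$ is the infimum of those $\Delta$ for which $K$ is a countable union of compact sets of upper box dimension less than $\Delta$.

The set $K$ has zero $\kappa$-capacity if there are $\eta_j\in C_0^\infty(\Omega)$ such that $0\le\eta_j\le1$, $\eta_j=1$ near $K$, and $\|\nabla\eta_j\|_{L^\kappa}\to0$. This holds if $\mathcal H^h(K)=0$, and fails if $\delta(K)>1$ \cite[Section~5.1]{AH}.

We need the following two results.

\begin{theorem}[Frostman, see {\cite[Section~3.1]{BP}}]\label{frostman}
If $X\subset\R^N$ is compact and $\mathcal H^{h^s}(X)>0$, then there is a probability measure $\mu_0$ on $X$ with $\mu_0(\Ball(x,t))\le Ch(t)^s$ for all $x$ and all small $t$.
\end{theorem}

\begin{theorem}[Mendel and Naor {\cite[Theorem~1.1]{MN}}]\label{skeleton}
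Let $0<\vartheta<1$, and let $\mu_0$ be a probability measure on a compact set $X\subset\R^N$. There are a compact set $S\subset X$, an ultrametric $\varrho$ on $S$, a probability measure $\mu$ on $S$, and $C=C(\vartheta)$ such that $|x-x'|\le\varrho(x,x')\le C|x-x'|$ on $S$, and
\[
\mu(\Ball(x,t))\le\mu_0(\Ball(x,Ct))^{\vartheta},\qquad x\in X,\ t>0.
\]
\end{theorem}

\section{Setting of the Removability Problem}\label{S2}

Let $\mathcal S_p(K)$ be the class of skew-symmetric matrices $B\in L^p(\Omega)$ which are essentially bounded outside every neighbourhood of $K$.

\begin{definition}
The set $K$ is \emph{$p$-removable} if $[y,y]_B=0$ for all $B\in\mathcal S_p(K)$ and all $y\in D(B)$.
\end{definition}

Compact subsets of a $p$-removable set are $p$-removable. The next statement, whose argument is essentially Zhikov's, connects the definition with \eqref{state}.

\begin{proposition}\label{equiv}
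If $K$ is $p$-removable and $A^{skew}\in\mathcal S_p(K)$, then \eqref{state} has exactly one weak solution for every $f\in H^{-1}(\Omega)$. If $K$ is not $p$-removable, there are $B\in\mathcal S_p(K)$, smooth in $\Omega\setminus K$, and $0\ne z\in H^1_0(\Omega)$ such that $\dv(\nabla z+B\nabla z)=0$.
\end{proposition}

\begin{proof}
For the first claim, apply \eqref{energy} to the difference of two solutions.

For the second, take $B$ and $y$ with $[y,y]_B\ne0$. Changing the sign of $B$ if necessary, we have $[y,y]_B<0$. Extend $B$ by zero, decompose it off $K$ by a locally finite partition of unity of $\R^N\setminus K$, and mollify each piece. The pieces are bounded. By dominated convergence, we can therefore make the total change $E$ satisfy $E\in L^p$ and $E\nabla y\in L^2$. Since $E\nabla y\cdot\nabla y=0$, neither the inclusion $y\in D(B)$ nor the value $[y,y]_B$ is affected. So we may assume that $B$ is smooth off $K$.

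Put $f=-\dv(\nabla y+B\nabla y)\in H^{-1}(\Omega)$. There is a weak solution $\tilde y$ for this $f$ with $[\tilde y,\tilde y]_B\ge0$, and we take $z=y-\tilde y$.
\end{proof}

The function $z$ is non-variational, because homogeneous problems with bounded coefficients have only the zero solution. We can now state the main result.

\begin{theorem}\label{main}
Let $2\le p<\infty$. In the range \eqref{range} the following assertions hold.
\begin{enumerate}
\item[(a)] If $K$ has zero $\kappa$-capacity, in particular if $\delta(K)<1$, then $K$ is $p$-removable.
\item[(b)] If $\delta(K)>\max\{1,\dim_PK/\Theta\}$, then $K$ is not $p$-removable.
\item[(c)] Let $d_0\le\Delta\le N$ and $1\le\delta\le\max\{1,\Delta/\Theta\}$. Among the compact sets $K\subset\Omega$ with $\delta(K)=\delta$ and $\dim_PK=\Delta$, some are $p$-removable and some are not.
\end{enumerate}
In the remaining range $N\ge3$, $p<2N/(N-2)$, no nonempty set is $p$-removable.
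\end{theorem}

For $N\ge3$, assertion (a) is the classical cut-off argument, and the last assertion is a version of Zhikov's example. We include them to complete the picture. The main content is in (b) and (c). Taking $\Delta=N$ gives the thresholds announced above.

\begin{corollary}
In the range \eqref{range}, the minimum of $\delta(K)$ over sets which are not $p$-removable is $1$, and its maximum over $p$-removable sets is $\max\{1,N/\Theta\}$. If in addition $p>N-1$, there are $p$-removable sets of positive $\kappa$-capacity.
\end{corollary}

\section{On Removable Sets of Zero and of Positive Capacity}\label{S3}

We assume \eqref{range} and start with a reduction. Consider pairs $(u,F)$ such that
\begin{equation}\label{pair}
\begin{gathered}
u\in H^1_0(\Omega)\cap L^\infty(\Omega),\quad F\in L^r(\Omega;\R^N),\quad \dv F=0,\quad F\cdot\nabla u\in L^1(\Omega),\\
F\text{ is square integrable outside every neighbourhood of }K.
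\end{gathered}
\end{equation}
To prove that $K$ is $p$-removable, it suffices to show that
\begin{equation}\label{goal}
\int F\cdot\nabla u\,dx=0
\end{equation}
for all such pairs. Indeed, let $B\in\mathcal S_p(K)$ and $y\in D(B)$, and write $[y,\varphi]_B=\int G\cdot\nabla\varphi\,dx$ with $G\in L^2$. Put $F=B\nabla y-G$ and $u=T_n(y)$. Then $F\cdot\nabla u=-1_{\{|y|<n\}}G\cdot\nabla y$, and \eqref{pair} holds. Letting $n\to\infty$ in \eqref{goal} gives $[y,y]_B=0$.

For $F$ as in \eqref{pair} we have
\begin{equation}\label{test}
\int F\cdot\nabla\varphi\,dx=0\quad\text{if }\varphi\in H^1_0(\Omega)\text{ is locally constant near }K.
\end{equation}
This is because $\varphi$ is the sum of a test function and an $H^1$-limit of test functions vanishing in a fixed neighbourhood of $K$.

For $N=2$ we reduce further. Take finitely many smooth functions $\zeta_i$, each compactly supported in a disc contained in $\Omega$, whose sum is $1$ near $K$. By \eqref{test} we may replace $u$ by $\zeta_iu$. So we may assume that $u$ has compact support in a disc $\Omega'\subset\Omega$. There $F=\nabla^\perp v$ with $v\in W^{1,r}(\Omega')$. Since $\nabla^\perp T_n(v)=1_{\{|v|<n\}}F$, dominated convergence allows us to assume that $v$ is bounded. From then on we work in $\Omega'$, where \eqref{test} holds for compactly supported $\varphi$ vanishing near $K$. For Lipschitz $\eta$ and $c\in\R$ we also have
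\begin{equation}\label{swap}
\int u\,\nabla^\perp v\cdot\nabla\eta\,dx=-\int(v-c)\nabla^\perp u\cdot\nabla\eta\,dx,
\end{equation}
because $u(v-c)\in W^{1,1}$ has compact support.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Take $\eta_j$ from the definition of zero capacity. We may assume $\eta_j\to0$ a.e. By \eqref{test},
\[
\int(1-\eta_j)F\cdot\nabla u\,dx=\int uF\cdot\nabla\eta_j\,dx .
\]
If $N\ge3$, the right side is bounded by $\|u\|_\infty\|F\|_r\|\nabla\eta_j\|_q$. If $N=2$, it is bounded by $\|v\|_\infty\|\nabla u\|_2\|\nabla\eta_j\|_2$, in view of \eqref{swap}. In both cases \eqref{goal} follows.
\end{proof}

Suppose now that $K$ is covered by about $\ell^{-N}$ balls of radius $\rho$ at mutual distance $\ell$. The preceding argument needs $h(\rho)\lesssim\ell^N$. The main result of this section replaces the exponent $N$ by $\Theta$.

\begin{theorem}\label{sparse}
Assume \eqref{range} and $\Theta<N$. Suppose that, for a sequence of values $\ell\to0$, the set $K$ is covered by closed balls of a common radius $\rho=\rho(\ell)<\ell$, whose centres $x_i$ are at mutual distance at least $4\ell$, and that
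\[
h(\rho)\le C\omega,\qquad\text{where }\ \omega=\frac{\ell^\Theta}{\log(1/\ell)}.
\]
Then $K$ is $p$-removable.
\end{theorem}

\begin{proof}
Step~1. We keep only the balls which meet $K$. If $d_0>0$, then $\rho/\ell\to0$ because $\Theta>d_0$. If $d_0=0$, then $\rho\le\ell^2$ for small $\ell$. Hence $|K|\le C(\rho/\ell)^N\to0$. The balls $V_i=\Ball(x_i,2\ell)$ are disjoint, and their union $V$ lies within distance $3\ell$ of $K$. Thus $\overline V\subset\Omega$ for small $\ell$, and $|V|\to0$.

There are Lipschitz functions $0\le\eta_i\le1$ such that
\begin{equation}\label{eta}
\eta_i=1\text{ on }\Ball(x_i,2\rho),\qquad\eta_i=0\text{ off }\Ball(x_i,\ell),\qquad\int|\nabla\eta_i|^\kappa dx\le C\omega .
\end{equation}
If $d_0>0$, interpolate linearly in $|x-x_i|$ between the radii $2\rho$ and $3\rho$. If $d_0=0$, interpolate linearly in $\log|x-x_i|$ between $2\rho$ and $\ell$.

Step~2. Let $N\ge3$, and normalize the pair \eqref{pair} so that $|u|\le1/2$. Let $c_i$ be the mean of $u$ over $V_i$, and set
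\[
e_i^2=\ell^{2-N}\int_{V_i}|\nabla u|^2dx,\qquad
m=\begin{cases}2(N-1)/(N-3),&N\ge4,\\ \log(1/\ell),&N=3.\end{cases}
\]
Since $\Theta<N$, we have $m>q$ for small $\ell$. On the unit sphere, $\|g\|_{L^m}\le C\sqrt m\,\|g\|_{H^1}$. This is the Sobolev inequality for $N\ge4$, and Trudinger's inequality \cite{Tr} for $N=3$.

By the Poincar\'e and Chebyshev inequalities, there is a set $E_i\subset(\ell,2\ell)$ with $|E_i|\ge\ell/2$ such that, for $t\in E_i$, the function $u(x_i+t\,\cdot)-c_i$ has $H^1$-norm at most $Ce_i$ on the unit sphere. Therefore, with $W_i=\{x:|x-x_i|\in E_i\}$ and some $C_1=C_1(N)$,
\begin{equation}\label{spheres}
\int_{W_i}|u-c_i|^m dx\le\ell^N\big(C_1\sqrt m\,e_i\big)^m .
\end{equation}
The function $\chi_i(x)=|E_i\cap(|x-x_i|,\infty)|/|E_i|$ equals $1$ on $\Ball(x_i,\ell)$, vanishes off $V_i$, and satisfies $|\nabla\chi_i|\le2\ell^{-1}1_{W_i}$. Define
\[
\Lambda=(\ell^{d_0}/\omega)^{1/m},\qquad a_i=\min\{1,\Lambda C_1\sqrt m\,e_i\},
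\]
and split $u-c_i=u_i'+u_i''$, where $u_i'=T_{a_i}(u-c_i)$. The function
\[
\varphi=u-\sum_i(\eta_iu_i'+\chi_iu_i'')
\]
equals $c_i$ on $\Ball(x_i,2\rho)$. At almost every point, one of the gradients $\nabla u_i'$, $\nabla u_i''$ equals $\nabla u$ and the other vanishes. So \eqref{test} gives
\begin{equation}\label{split}
\Big|\int F\cdot\nabla u\,dx\Big|\le\int_V|F\cdot\nabla u|\,dx+\|F\|_r\Big(\sum_i\int|u_i'\nabla\eta_i+u_i''\nabla\chi_i|^qdx\Big)^{1/q}.
\end{equation}

By \eqref{eta}, $\int|u_i'\nabla\eta_i|^q dx\le C\omega a_i^q$. If $a_i$ is $0$ or $1$, then $u_i''=0$ on $V_i$. Otherwise we use $|u_i''|^q\le a_i^{q-m}|u-c_i|^m$ and \eqref{spheres} to get
\[
\int|u_i''\nabla\chi_i|^qdx\le C\ell^{N-q}a_i^{q-m}(a_i/\Lambda)^m=C\omega a_i^q .
\]
As $a_i^q\le a_i^2$, the sum in \eqref{split} is at most
\[
C\,m\,\omega\Lambda^2\ell^{2-N}\int_V|\nabla u|^2dx .
\]
The factor in front of the integral is bounded. Indeed, for $N\ge4$ identity \eqref{theta} gives $\omega\Lambda^2\ell^{2-N}=(\omega\ell^{-\Theta})^{2/(N-1)}$. For $N=3$ we have $m\omega=\ell$, and $\Lambda=e^{q-2}m^{1/m}$ is bounded. Since $|V|\to0$, we obtain \eqref{goal}.

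Step~3. Let $N=2$, and let $u$, $v$, $\Omega'$ be as in the reduction above. We keep the indices for which $\overline{V_i}\subset\Omega'$. For small $\ell$, the function $\varphi=(1-\sum\eta_i)u$ still vanishes near $K$.

By Fubini's theorem, there is $t_i\in(\ell,2\ell)$ such that the trace of $v$ on $\partial\Ball(x_i,t_i)$ is absolutely continuous and its range is an interval $J_i$ with $|J_i|\le\ell^{-1}\int_{V_i}|F|\,dx$. Since $v$ is bounded, H\"older's inequality gives
\[
\sum_i|J_i|^2\le C\sum_i|J_i|^r\le C\ell^{r-2}\|F\|_r^r\le C\ell^{-\Theta}.
\]
In each disc $\Ball(x_i,t_i)$, replace $v(x)$ by the nearest point of $J_i$. The traces do not change. Hence the new function $\tilde v$ belongs to $W^{1,r}(\Omega')$, and $\nabla\tilde v=1_Z\nabla v$ for a set $Z\supset\Omega'\setminus V$. Apply \eqref{test} and \eqref{swap} to $\tilde v$, with constants $c_i\in J_i$. Together with \eqref{eta} this yields
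\[
\Big|\int_Z\Big(1-\sum_i\eta_i\Big)F\cdot\nabla u\,dx\Big|\le\sum_i|J_i|\,\|\nabla u\|_{L^2(V_i)}\|\nabla\eta_i\|_2\le C(\omega\ell^{-\Theta})^{1/2}.
\]
Letting $\ell\to0$ gives \eqref{goal}.
\end{proof}

\section{Non-Variational Solutions Associated with Trees of Cells}\label{S4}

A \emph{cell} is a finite union of closed axis-parallel cubes whose interior and complement are both connected. A planar cell is bounded by a simple closed polygon.

\begin{definition}\label{tree}
Let $M>1$, $\ell_k=M^{-k}$ and $k_0\ge2$. A \emph{tree of cells} $\T$ consists of finite families of cells $\T_k$, $k\ge k_0$, with $\T_{k_0}=\{Q_0\}$ and $Q_0\subset\Omega$, such that:
\begin{enumerate}
\item[(i)] each $Q\in\T_{k+1}$ lies in the interior of a cell $\widehat Q\in\T_k$, its parent, and every cell has at least one child;
\item[(ii)] distinct cells of $\T_k$ are at distance at least $c\ell_k$, with $c>0$ fixed;
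\item[(iii)] after dilation by $\ell_k^{-1}$ and translation, the configurations formed by a cell of $\T_k$ and its children belong to one finite list.
\end{enumerate}
Its limit set is $K_\T=\bigcap_k\bigcup_{Q\in\T_k}Q$. A \emph{flow} is a positive function $\nu$ on $\T$ such that $\nu(Q_0)=1$ and $\nu(Q)$ is the sum of $\nu$ over the children of $Q$.
\end{definition}

We write $\ell_Q=\ell_k$ for $Q\in\T_k$. By (iii), a cell $Q$ has diameter at most $C\ell_Q$ and a bounded number of children, and these are at distance at least $c\ell_Q$ from $\partial Q$.

\begin{proposition}\label{wiring}
Let $N\ge2$ and $2\le p<\infty$, and let $\nu$ be a flow on a tree of cells. Put $(\pi_Q,m_Q)=(1,\nu(Q))$ if $N\ge3$, and $(\pi_Q,m_Q)=(\nu(Q),1)$ if $N=2$. Suppose that there are numbers $0<\tau_Q\le C\ell_Q$ such that $C^{-1}\le\tau_Q/\tau_{\widehat Q}\le C$ and
\begin{equation}\label{sums}
\sum_Q\pi_Q^2\,\ell_Q\,\tau_Q^{N-3}<\infty,\qquad\sum_Q m_Q^r\,\ell_Q\,\tau_Q^{(N-1)(1-r)}<\infty .
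\end{equation}
Then $K_\T$ is not $p$-removable.
\end{proposition}

One may think of $\pi_Q$ as the voltage across $Q$, of $m_Q$ as the current through it, and of $\tau_Q$ as the thickness of its wires. The children of a cell will be connected in parallel if $N\ge3$, and in series if $N=2$.

\begin{proof}
Step~1. We construct the wires. On every cell mark two distinct terminals $P_Q^-$ and $P_Q^+$, inside flat faces of $\partial Q$ and depending only on the shape of $Q$. Let $Q_1,\dots,Q_n$ be the children of $Q$. The set $W=\operatorname{int}Q\setminus\bigcup_iQ_i$ is connected. This follows by repeated use of the fact that two connected open sets which cover $\R^N$ have connected intersection. The wires of $Q$ are oriented polygonal arcs lying in $W$ except for their ends.

If $N\ge3$, give the terminals of every cell the potentials $t_Q^-=0$ and $t_Q^+=1$. For each $i$ draw a wire from $P_Q^-$ to $P_{Q_i}^-$. These wires do not disconnect $W$, so we can draw wires from each $P_{Q_i}^+$ to $P_Q^+$ which avoid them. The two wires attached to $Q_i$ carry the current $m_e=\nu(Q_i)$.

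If $N=2$, start with $[t_{Q_0}^-,t_{Q_0}^+]=[0,1]$, and divide $[t_Q^-,t_Q^+]$ into consecutive intervals $[t_{Q_i}^-,t_{Q_i}^+]$ of lengths $\nu(Q_i)$. Draw, one after another, disjoint simple wires
\[
P_Q^-\to P_{Q_1}^-,\qquad P_{Q_i}^+\to P_{Q_{i+1}}^-\ \ (1\le i<n),\qquad P_{Q_n}^+\to P_Q^+ ,
\]
each with current $m_e=1$. This is possible because every wire except the last joins two different boundary components of the remaining domain, and so leaves it connected.

We fix one drawing for each configuration in (iii). In both cases the two ends of a wire $e$ have the same potential $t_e$, and wires which meet have equal potentials.

Let $e$ and $e'$ be disjoint wires of cells $Q$ and $Q'$, where $\ell_{Q'}\le\ell_Q$. Then
\begin{equation}\label{sep}
\dist(e,e')\ge c\ell_Q,\qquad\dist(e,K_\T)\ge c\ell_Q .
\end{equation}
If $Q'\not\subset Q$, the first bound follows from (ii). If $Q'$ is $Q$ or a child of $Q$, it follows from (iii). Otherwise $Q'$ lies in a grandchild of $Q$, and these are at distance at least $c\ell_Q$ from $W$. The second bound follows in the same way.

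Choose $c_0>0$ so small that the closed $2c_0\ell_Q$-neighbourhoods of the cells are disjoint within each generation and lie in their parents (in $\Omega$ for $Q_0$). For a wire $e$ of $Q$, let $U_e$ and $U_e'$ be its open neighbourhoods of radii $\tau_Q$ and $2\tau_Q$. After multiplying all $\tau_Q$ by a small constant, we may assume that $2\tau_Q\le c_0\ell_Q$, that the sets $U_e'$ do not meet $K_\T$, and that they are disjoint for disjoint wires. They have bounded overlap, and $|U_e'|\le C\ell_Q\tau_Q^{N-1}$. Put $U=\bigcup_eU_e$.

Step~2. We construct a vector field. Give the terminals of $Q$, and the interior vertices of its wires, the radius $c_1\tau_Q$, where $c_1$ is a small constant. Consider an oriented segment $[x_0,x_1]$ of a wire $e$ of $Q$, with radii $\rho_0,\rho_1$ at its ends. Let $x_s,\rho_s$ be the linear interpolations, and form the field
\[
\Phi(x)=\int_0^1\Big(x_1-x_0+(\rho_1-\rho_0)\frac{x-x_s}{\rho_s}\Big)\frac{1_{\Ball(x_s,\rho_s)}(x)}{|\Ball(x_s,\rho_s)|}\,ds .
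\]
For small $c_1$ all these balls lie in $U_e$. We have $\rho_s\asymp\tau_Q$ and $|x_1-x_0|\asymp\ell_Q$. For fixed $x$, the integrand therefore vanishes outside a set of length $C\tau_Q/\ell_Q$, and $|\Phi|\le C\tau_Q^{1-N}$. Let $\varphi$ be Lipschitz. Differentiating its mean over $\Ball(x_s,\rho_s)$ in $s$, we see that $\int\Phi\cdot\nabla\varphi\,dx$ is the mean of $\varphi$ over $\Ball(x_1,\rho_1)$ minus its mean over $\Ball(x_0,\rho_0)$.

Let $F$ be the sum of the fields $m_e\Phi$ over all segments of all wires. It vanishes off $U$ and is bounded outside every neighbourhood of $K_\T$. It belongs to $L^r$ by the second condition in \eqref{sums}.

Let $L_Q(\varphi)$ be the mean of $\varphi$ over the ball at $P_Q^+$ minus its mean over the ball at $P_Q^-$. The wires of $Q$ contribute $m_QL_Q(\varphi)-\sum_im_{Q_i}L_{Q_i}(\varphi)$ to $\int F\cdot\nabla\varphi\,dx$. These terms telescope, and the remainder in generation $k$ is at most $C\|\nabla\varphi\|_\infty\sum_{\T_k}m_Q\ell_Q$. The last sum tends to zero: it equals $\ell_k$ if $N\ge3$, and \eqref{sums} implies $\sum_Q\ell_Q<\infty$ if $N=2$. Hence
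\begin{equation}\label{divF}
\int F\cdot\nabla\varphi\,dx=L_{Q_0}(\varphi)\qquad\text{for Lipschitz }\varphi .
\end{equation}

Step~3. We construct $u\in H^1_0(\Omega)$ with $u=t_e$ on each $U_e$. Let $0\le\zeta_Q\le1$ equal $1$ within distance $c_0\ell_Q$ of $Q$, vanish at distance $2c_0\ell_Q$ and beyond, and satisfy $|\nabla\zeta_Q|\le C/\ell_Q$. Put
\[
u_0=\sum_{Q\ne Q_0}\big(t_Q^--t_{\widehat Q}^-\big)\zeta_Q .
\]
If $N\ge3$, then $u_0=0$. If $N=2$, the gradients of the terms are supported in disjoint sets, so $\int|\nabla u_0|^2dx\le C\sum\pi_Q^2<\infty$. Telescoping along chains of nested cells shows that $t_Q^-\le u_0\le t_Q^+$ where $\zeta_Q=1$. Thus $|u_0-t_e|\le\pi_Q$ on $U_e'$ for each wire $e$ of $Q$.

Let $\psi_e=\min\{1,(2-\dist(\cdot,e)/\tau_Q)_+\}$. For each potential $t$, let $\psi_t$ be the maximum of the $\psi_e$ with $t_e=t$. At any point at most one $\psi_t$ is nonzero. The function
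\[
u=u_0+\sum_t(t-u_0)\psi_t
\]
equals $t_e$ on $U_e$, and
\[
\int|\nabla u|^2dx\le C\int|\nabla u_0|^2dx+C\sum_Q\pi_Q^2\ell_Q\tau_Q^{N-3}<\infty .
\]
To justify this, use first the wires of finitely many generations, and pass to the weak limit in $H^1_0(\Omega)$. We have $\nabla u=0$ on $U$ and $L_{Q_0}(u)=1$.

Step~4. We construct the matrix. Approximate $F$ in $L^2$ by step functions, with summable errors, in each open set $U\cap\{2^{-j-1}<\dist(\cdot,K_\T)<2^{-j}\}$. This gives disjoint open cubes $C_i\subset U$, accumulating only at $K_\T$, and vectors $\xi_i\ne0$ such that
\[
F-\sum_i\xi_i1_{C_i}\in L^2,\qquad\text{and hence}\qquad\sum_i|\xi_i|^r|C_i|<\infty .
\]
Choose unit vectors $n_i\perp\xi_i$ and small numbers $\lambda_i>0$, and set
\begin{gather*}
w_i(x)=|\xi_i|^{r/2}\min\big\{\dist(x\cdot n_i,\lambda_i\mathbb Z),\ \dist(x,\R^N\setminus C_i)\big\},\\
y=u+\sum_iw_i,\qquad B=\sum_i|\xi_i|^{-r}\big(\xi_i\otimes\nabla w_i-\nabla w_i\otimes\xi_i\big).
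\end{gather*}
On $C_i$ we have $|\nabla w_i|^2\le|\xi_i|^r$ and $|B|^p\le C|\xi_i|^{p(1-r/2)}=C|\xi_i|^r$. So the series for $y$ converges in $H^1_0(\Omega)$, and $B\in\mathcal S_p(K_\T)$.

On $C_i$ we also have $\nabla y=\nabla w_i$ and $|B\nabla y|\le2|\xi_i|$. At distance greater than $\lambda_i$ from $\partial C_i$, we have $\nabla w_i=\pm|\xi_i|^{r/2}n_i$, and therefore $B\nabla y=\xi_i$. If the $\lambda_i$ are small enough, it follows that $R=B\nabla y-F$ belongs to $L^2$. By \eqref{divF}, $y\in D(B)$ and
\[
[y,\varphi]_B=L_{Q_0}(\varphi)+\int R\cdot\nabla\varphi\,dx,\qquad\varphi\in H^1_0(\Omega).
\]
Since $R$ vanishes off $U$, we get $[y,u]_B=1$. Since $w_i$ is Lipschitz, \eqref{divF} gives $[y,w_i]_B=\int B\nabla w_i\cdot\nabla w_i\,dx=0$. Therefore $[y,y]_B=1$.
\end{proof}

We next choose the thickness of the wires. In the range \eqref{range}, put
\[
g_k=\ell_k^{d_0}k^{2-2N}\ \text{ if }d_0>0,\qquad g_k=(k\log^2k)^{1-N}\ \text{ if }d_0=0 .
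\]

\begin{proposition}\label{criterion}
Assume \eqref{range}. Let $\nu$ be a flow on a tree of cells such that, for some $\theta<\Theta$ and all $k$,
\[
\max_{Q\in\T_k}\nu(Q)\le Cg_k,\qquad\#\T_k\le C\ell_k^{-\theta}.
\]
Then $K_\T$ is not $p$-removable.
\end{proposition}

\begin{proof}
If $N=2$, take $\tau_Q=\ell_Q$. The sums \eqref{sums} are at most $C\sum g_k$ and $C\sum\ell_k^{\Theta-\theta}$, and both are finite.

Let $N\ge3$. Define $\nu^*(Q_0)=1$ and $\nu^*(Q)=\max\{\nu(Q),c\,\nu^*(\widehat Q)\}$. Here $c>0$ is so small that $cg_k\le g_{k+1}$ and no cell has more than $1/(2c)$ children. By induction, for $Q\in\T_k$,
\[
\nu(Q)\le\nu^*(Q)\le Cg_k,\qquad c\le\frac{\nu^*(Q)}{\nu^*(\widehat Q)}\le1,\qquad\sum_{\T_k}\nu^*(Q)\le2 .
\]
So the numbers
\[
\tau_Q=\ell_k\big(\nu^*(Q)/g_k\big)^{1/(N-1)}
\]
satisfy the size conditions of Proposition~\ref{wiring}. By H\"older's inequality and \eqref{theta}, generation $k$ contributes to the first sum in \eqref{sums} at most
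\[
2\,\ell_k^{N-2}g_k^{-\frac{N-3}{N-1}}(\#\T_k)^{\frac2{N-1}}\le Ck^{2N}\ell_k^{\frac{2(\Theta-\theta)}{N-1}} .
\]
Since $(r-1)(q-1)=1$, it contributes to the second sum at most $2(g_k\ell_k^{-d_0})^{1/(q-1)}$. This is at most $2k^{-2}$ if $q<N$, and equals $2/(k\log^2k)$ if $q=N$. Both sums converge.
\end{proof}

\section{On Arbitrary Singular Sets and Sharpness of the Thresholds}\label{S5}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
By the hypothesis, we can choose $\gamma,\vartheta\in(0,1)$, $s<\delta(K)$ and $\Delta>\dim_PK$ such that
\begin{equation}\label{param}
\gamma\vartheta s>1,\qquad\gamma\Delta<\Theta .
\end{equation}
We shall find a tree with $K_\T\subset K$ to which Proposition~\ref{criterion} applies.

Step~1. Since $\mathcal H^{h^s}(K)>0$, some compact $X\subset K$ of upper box dimension less than $\Delta$ has $\mathcal H^{h^s}(X)>0$. Theorems~\ref{frostman} and \ref{skeleton} give a compact $S\subset X$, on which the distance is comparable to an ultrametric, and a probability measure $\mu$ on $S$ with
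\begin{equation}\label{growth}
\mu(\Ball(x,t))\le Ch(t)^{\vartheta s}\qquad\text{for }x\in S\text{ and small }t .
\end{equation}

Step~2. Let $\ell_k=8^{-k}$. Take the closed cubes of the grid $\ell_k\mathbb Z^N$ which meet $S$, dilate each by $3/2$ about its centre, and let $Z_k$ be their union. Then $Z_{k+1}\subset\operatorname{int}Z_k$. Two of the dilated cubes either have overlapping interiors or are at distance at least $\ell_k/2$. Any two points of $S$ in one component of $Z_k$ are joined by a chain in $S$ with steps at most $C\ell_k$. By the ultrametric inequality, the components have diameter at most $C\ell_k$.

Add to each component the bounded components of its complement. The resulting sets are cells, and any two of them are disjoint or nested. Let $\T_k$ consist of the maximal ones. Their boundaries lie in different components of $Z_k$, which gives condition (ii) of Definition~\ref{tree}. If a component of $Z_{k+1}$ lies in the interior of a cell $Q$, then so does its filling, because $\R^N\setminus\operatorname{int}Q$ is connected and unbounded. Since each generation covers $S$ and every cell meets $S$, this gives (i). Finally, a cell of $\T_k$ and its children are unions of boundedly many cubes of the grid $(\ell_k/32)\mathbb Z^N$, within a set of diameter $C\ell_k$. This gives (iii).

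Choose $k_0$ large and a cell $Q_0\subset\Omega$ of generation $k_0$ with $\mu(Q_0)>0$. Keep only $Q_0$ and its descendants, and restrict $\mu$ to $Q_0$. We obtain a tree with limit set in $S$. The bound on the box dimension gives $\sum_Q\ell_Q^\Delta<\infty$.

Step~3. We remove the light cells. Take $c>0$ with $c\sum_Q\ell_Q^\Delta<\mu(Q_0)$. Run through a list in which every cell occurs infinitely often. Whenever the current mass of the listed cell $Q$ is less than $c\ell_Q^\Delta$, restrict the measure to the complement of $Q$. Each cell causes a loss of mass at most once, so the decreasing limit $\mu'$ is nonzero. If $\mu'(Q)<c\ell_Q^\Delta$, the same inequality holds from some stage on, and hence $\mu'(Q)=0$. We discard the cells of zero mass and normalize $\mu'(Q_0)=1$. All remaining cells satisfy
\begin{equation}\label{twosided}
c\,\ell_Q^\Delta\le\mu'(Q)\le Ch(\ell_Q)^{\vartheta s}.
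\end{equation}

Step~4. We thin out the tree by constructing a flow with $\nu(Q)\le\mu'(Q)^\gamma$. Put $\nu(Q_0)=1$. If $\nu(Q)$ has been defined and $Q_i$ are the children of $Q$, then
\[
\nu(Q)\le\mu'(Q)^\gamma\le\sum_i\mu'(Q_i)^\gamma .
\]
Give the children, in turn, their full amounts $\mu'(Q_i)^\gamma$ until $\nu(Q)$ is exhausted, and discard those which receive nothing. At most one retained child of $Q$ receives less than its full amount. By \eqref{twosided}, at most $C\ell_k^{-\gamma\Delta}$ cells of generation $k$ receive their full amounts. For the retained tree this gives
\[
\#\T_k\le\#\T_{k-1}+C\ell_k^{-\gamma\Delta},\qquad\text{and so}\qquad\#\T_k\le C\ell_k^{-\gamma\Delta}.
\]
Also, $\nu(Q)\le Ch(\ell_k)^{\gamma\vartheta s}\le Cg_k$ on $\T_k$, by \eqref{param}. Proposition~\ref{criterion} shows that $K_\T\subset K$ is not $p$-removable. Hence neither is $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
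Step~1. For $J\subset\mathbb N$, put
\[
K_J=\Big\{\sum_{k\in J}2^{-k}z_k:\ z_k\in\{0,1\}^N\Big\},
\]
and let $n(k)=N\,\#(J\cap[1,k])$ and $H(k)=-\log_2h(2^{-k})$. The set $K_J$ is covered by $2^{n(k)}$ cubes of side $2^{-k}$. Independent uniform digits $z_k$ define a measure which gives each ball of radius $2^{-k}$ centred on $K_J$ a mass comparable to $2^{-n(k)}$. The mass distribution principles for Hausdorff and packing dimension \cite{BP} therefore yield
\begin{equation}\label{digits}
\delta(K_J)=\liminf_{k\to\infty}\frac{n(k)}{H(k)},\qquad\dim_PK_J=\limsup_{k\to\infty}\frac{n(k)}k .
\end{equation}
The properties of $K_J$ checked below are invariant under similarities, so a copy of it can be placed in $\Omega$.

Step~2. We construct the removable set. If $\Delta=0$, then $d_0=0$ and $\delta=1$. Choose $J$ with $n(k)=H(k)-\sqrt{H(k)}+O(1)$ for large $k$. Then $K_J$ has the required dimensions, and $\mathcal H^h(K_J)=0$, so (a) applies.

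Let $\Delta>0$. Start from the set of integers which has $\lfloor k\Delta/N\rfloor$ elements in $[1,k]$ for every $k$. Obtain $J$ by deleting the intervals $(a_j,b_j]$, where $a_1$ is large, $a_{j+1}=b_j^2$, and $b_j$ is the least integer with
\[
H(b_j)\ge\Delta a_j/\delta+\sqrt{a_j}.
\]
Our assumptions and $\Theta>d_0$ imply $\delta d_0\le\Delta$. Hence, for large $k$,
\[
\delta H(k)\le\Delta k,\qquad\delta\big(H(k+1)-H(k)\big)\le\Delta .
\]
In particular, $b_j>a_j$. We have $n(k)\le\Delta k$ for all $k$, and
\[
n(b_j)=n(a_j)\sim\Delta a_j\sim\delta H(b_j).
\]
The ratio $n/H$ decreases on $[a_j,b_j]$. On $[b_j,a_{j+1}]$, the difference $n-\delta H$ is at least its value at $b_j$ minus $N$. By \eqref{digits}, $\delta(K_J)=\delta$ and $\dim_PK_J=\Delta$.

The set $K_J$ is covered by at most $2^{\Delta a_j}$ closed balls of radius $\rho=\sqrt N\,2^{-b_j}$, centred at points of $2^{-a_j}\mathbb Z^N$, and
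\[
h(\rho)\le C\,2^{-\Delta a_j/\delta-\sqrt{a_j}} .
\]
If $\delta=1$, then $\mathcal H^h(K_J)=0$ and (a) applies. If $\delta>1$, then $\Theta\le\Delta/\delta<N$, and Theorem~\ref{sparse} applies with $\ell=2^{-a_j-2}$. In both cases $K_J$ is $p$-removable.

Step~3. We construct the non-removable set. Fix an integer $M$ so large that
\[
b:=\lfloor M/3\rfloor^N>M^{d_0}=\lim_{k\to\infty}g_k/g_{k+1}.
\]
A cube of side $\ell_k$ contains in its interior $b$ cubes of side $\ell_{k+1}$ at mutual distance at least $\ell_{k+1}$. Build a tree of cubes in $\Omega$ by giving every cube of $\T_k$ these $b$ children if $\#\T_k<1/g_k$, and just one of them otherwise. Then $\#\T_k\asymp1/g_k$. Since $d_0<\Theta$, Proposition~\ref{criterion} applies to the uniform flow, and $K_\T$ is not $p$-removable.

The coverings $\T_k$ show that $\delta(K_\T)\le1$ and $\dim_PK_\T\le d_0$. So $K_J\cup K_\T$ has the same two dimensions as $K_J$, and it is not $p$-removable.
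\end{proof}

It remains to prove the last assertion of Theorem~\ref{main}. Let $N\ge3$ and $p<2N/(N-2)$, that is, $r<N/(N-1)$. Apply Proposition~\ref{wiring} to concentric cubes shrinking to a given point, with $\nu\equiv1$ and $\tau_Q=\ell_Q$. The sums \eqref{sums} become $\sum\ell_k^{N-2}$ and $\sum\ell_k^{N-(N-1)r}$, and both converge. This completes the proof of Theorem~\ref{main}.

\section{Regularized OCPs in Perforated Domains and their Asymptotic Analysis}\label{S6}

As in \cite{HKW}, a class $\mathfrak A_{ad}$ of admissible controls is described as follows. The symmetric parts have fixed ellipticity bounds and uniformly bounded total variation. The skew-symmetric parts are dominated entrywise, in absolute value, by a skew-symmetric matrix $A^*$, and range over a compact convex subset of $L^2$ containing $0$. Such a class is compact in $L^2$ \cite{HK}. Let $\mathcal V$ be the infimum in \eqref{ocp}, taken over all admissible controls and all weak solutions.

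Let $|K|=0$. Consider Lipschitz domains $\Omega_\e\subset\Omega$ whose holes $\Omega\setminus\Omega_\e$ are compact neighbourhoods of $K$ decreasing to $K$ as $\e\to0$. Put $\Gamma_\e=\partial\Omega_\e\setminus\partial\Omega$, and let $Y_\e$ be the space of functions in $H^1(\Omega_\e)$ which vanish on $\partial\Omega$. We assume that there are extension operators $P_\e:Y_\e\to H^1_0(\Omega)$, and norms $\|\cdot\|_\e$ on $H^{-1/2}(\Gamma_\e)$, such that
\begin{equation}\label{unif}
\|\nabla P_\e y\|_{L^2(\Omega)}\le C\|\nabla y\|_{L^2(\Omega_\e)},\qquad
|\langle v,\varphi\rangle_{\Gamma_\e}|\le C\|v\|_\e\|\nabla\varphi\|_{L^2(\Omega)}
\end{equation}
for $y\in Y_\e$ and $\varphi\in H^1_0(\Omega)$, uniformly in $\e$. The first bound is also used in \cite{HKW}. The second holds for the norm in their computations, which is dual to the $H^1$-norm on the holes.

Fix $\sigma>0$. Let $\mathcal V_\e$ be the infimum of
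\[
I_\e(A,v,y)=\|y-y_d\|^2_{L^2(\Omega_\e)}+\int_{\Omega_\e}\nabla y\cdot A^{sym}\nabla y\,dx+\e^{-\sigma}\|v\|_\e^2
\]
over $A\in\mathfrak A_{ad}$, $v\in H^{-1/2}(\Gamma_\e)$ and $y\in Y_\e$ such that
\begin{equation}\label{perf}
\int_{\Omega_\e}A\nabla y\cdot\nabla\varphi\,dx=\int_{\Omega_\e}f\varphi\,dx+\langle v,\varphi\rangle_{\Gamma_\e},\qquad\varphi\in Y_\e .
\end{equation}
This is the scheme of \cite{HKW}, with two differences. The holes are prescribed and need not be level sets of $A^*$, and the class of controls does not depend on $\e$.

\begin{theorem}\label{scheme}
Let $2\le p<\infty$, $\sigma>0$ and $|K|=0$, and let the above perforation satisfy \eqref{unif}.
\begin{enumerate}
\item[(a)] If $K$ is $p$-removable, then $\mathcal V_\e\to\mathcal V$ for all $f,y_d\in L^2(\Omega)$ and every class $\mathfrak A_{ad}$ with $A^*\in\mathcal S_p(K)$. This remains true under the constraint $v=0$.
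\item[(b)] If $K$ is not $p$-removable, there are such data for which $\liminf_{\e\to0}\mathcal V_\e>\mathcal V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step~1. Let $(A_\e,v_\e,y_\e)$ satisfy \eqref{perf} and have bounded cost. Then $\|v_\e\|_\e\to0$. Along a subsequence, $1_{\Omega_\e}A_\e\to A\in\mathfrak A_{ad}$ in $L^2$ and a.e., and $P_\e y_\e\rightharpoonup y$ in $H^1_0(\Omega)$. By \eqref{unif} we can pass to the limit in \eqref{perf} for $\varphi\in C_0^\infty(\Omega)$, so $y$ solves \eqref{state}. Moreover, $1_{\Omega_\e}(A_\e^{sym})^{1/2}\nabla y_\e\rightharpoonup(A^{sym})^{1/2}\nabla y$ in $L^2$. Lower semicontinuity gives $\liminf\mathcal V_\e\ge\mathcal V$.

Step~2. Let $K$ be $p$-removable, and let $(A,y)$ be an admissible pair. Let $y_\e$ solve \eqref{perf} with this $A$ and $v=0$. By \eqref{unif}, the functions $P_\e y_\e$ are bounded in $H^1_0(\Omega)$. By Step~1 and Proposition~\ref{equiv}, they converge weakly to $y$. Since $[y,y]_{A^{skew}}=0$, identity \eqref{energy} gives
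\[
\int_{\Omega_\e}\nabla y_\e\cdot A^{sym}\nabla y_\e\,dx=\int_{\Omega_\e}fy_\e\,dx\to\int_\Omega fy\,dx=\int_\Omega\nabla y\cdot A^{sym}\nabla y\,dx .
\]
Thus $I_\e(A,0,y_\e)\to I(A,y)$, and (a) follows.

Step~3. Let $K$ not be $p$-removable, and take $B$ and $z$ from Proposition~\ref{equiv}. Put $A^*=B$, $\mathfrak A_{ad}=\{\mathrm{Id}+tB:0\le t\le1\}$, $f=0$ and $y_d=z$. For small $\lambda>0$,
\[
\mathcal V\le I(\mathrm{Id}+B,\lambda z)=(1-\lambda)^2\|z\|_2^2+\lambda^2\|\nabla z\|_2^2<\|z\|_2^2 .
\]
On the other hand, testing \eqref{perf} with $y_\e$ and using \eqref{unif} gives $\|\nabla P_\e y_\e\|_2\le C\|v_\e\|_\e$. Along any sequence of bounded cost, this tends to zero. Hence $\liminf\mathcal V_\e\ge\|z\|_2^2$.
\end{proof}

\begin{remark}
Theorem~\ref{scheme}(b) does not conflict with the convergence theorem of \cite{HKW} for matrices of $\mathfrak F$-type. For $y\in D(B)$, condition (iii) in their definition bounds the contribution of the holes to $[y,\varphi]_B$ by
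\[
c(y)\big(|\Omega\setminus\Omega_\e|/\e\big)^{1/2}\|\nabla\varphi\|_2=o(1)\,\|\nabla\varphi\|_2 .
\]
The contribution of $\Omega_\e$ tends to zero as $\varphi\to y$, because $B$ is bounded and skew-symmetric there. So that condition already forces $[y,y]_B=0$.
\end{remark}

\begin{remark}
The planar computations in \cite{HKW} use a skew-symmetric coefficient of size $|x|^{-1/2}$. By Theorem~\ref{main}(a), every control dominated by such a matrix has exactly one state, so no non-variational solution occurs in that setting. A planar test for such solutions needs a singular set of positive logarithmic capacity. By (c) this alone is not sufficient. By (b), for $L^2$-coefficients, every compact set of logarithmic dimension greater than $2$ will serve with a suitable matrix.
\end{remark}

\end{document}
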